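# One Target per Root Component Suffices: Causal Representation Learning from Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of latent causal variables from unpaired snapshots of an unknown mixture of them. In latent structural equation models, with or without cycles, essentially every latent variable must be intervened on. We show that this requirement disappears when the latent variables are the steady state of linear stochastic dynamics.

If one of $n\ge4$ latent variables controls the system, then four hard interventions on it determine the linearly mixed dynamics up to the unit of time. The target, the intervention strengths, the mixing and the graph are all unknown, and feedback is allowed. For general connected graphs, one target per root component suffices, provided each controls its descendants and reaches at least four nodes.

All latent variables and their graph are then identified if the noise is non-Gaussian. For Gaussian noise, they are generically identified by sparsity on an explicit class of graphs. With Gaussian noise and $2n$ interventions per target, the results extend generically to every injective nonlinear mixing.

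## 1. Introduction

Causal representation learning aims to recover latent causal variables, and the graph among them, from entangled measurements (Schölkopf et al., 2021). A leading application is single-cell biology. There, measurement destroys the cell, regulation involves feedback, and few latent programs can be perturbed.

The existing theory asks for much more. With $n$ latent variables and an unrestricted linear mixing, one intervention on each variable is necessary in the worst case (Squires et al., 2023). This remains true with non-Gaussian noise (Leyes Carreno et al., 2024) and with nonlinear mixing (Buchholz et al., 2023). In cyclic equilibrium models, all variables but one must be targeted (Dadgostari and Nazemi, 2026). What can be learned when only some variables can be intervened on was raised by Zhang et al. (2023) and Varıcı et al. (2024).

These lower bounds concern static structural equations. Snapshots are often modeled instead as draws from the stationary law of a stochastic differential equation (SDE) (Varando and Hansen, 2020; Lorch et al., 2024). For directly observed variables, Salehkaleybar (2026) showed that one intervention can identify a whole strongly connected component of such a system. The reason is that a change in one row of the drift can change the covariance by a matrix of full rank. We use this idea to identify latent variables that are never intervened on. Our contributions are as follows:

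- We show that four interventions on one controlling variable identify linearly mixed dynamics, for every $n\ge 4$ (Theorem 3.3). The hypotheses are explicit, and no further exceptional set is excluded. We extend this to connected graphs with one target per root component (Theorem 3.5).
- We identify every latent variable and the weighted graph. This holds for all such graphs under non-Gaussian noise (Theorem 3.7), and generically for a class of sparse graphs under Gaussian noise (Theorem 3.8).
- For Gaussian noise, we allow arbitrary injective mixing without adding targets (Theorem 3.9).
- In the single-root case, we recover the dynamics from five means and covariances by linear algebra (Section 4).

## 2. Problem Formulation

**Latent dynamics:** A model consists of a latent process in $\mathbb R^n$ and an injective Borel mixing $f$ into a Euclidean space:
$$dZ=(-\Lambda Z+b)\,dt+dL,\qquad X=f(Z).\tag{1}$$
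The components of $L$ are independent, centered, square-integrable Lévy processes, with $D=\operatorname{Cov}(L_1)=\operatorname{diag}(d_1,\dots,d_n)\succ0$. The model is *Gaussian* if $L$ is Brownian. It is *linearly mixed* if $f$ is affine.

**Intervention:** Environment $0$ is observational. Each environment $k\ge1$ has a target $r$, a rate $\kappa_k>0$ and a set point $\theta_k$. It replaces the $r$-th equation by
$$dZ_r=-\kappa_k(Z_r-\theta_k)\,dt+dL_r .$$
This is the hard intervention of Salehkaleybar (2026), with an adjustable decay rate and input. We write $\mathcal I$ for the set of targets.

Let $\Lambda_k,b_k$ be the parameters in environment $k$, with $\Lambda_0=\Lambda$. We assume every $\Lambda_k$ is positive stable. The stationary mean $\mu_k$ and covariance $\Sigma_k\succ0$ of $Z$ satisfy
$$\Lambda_k\mu_k=b_k,\qquad \Lambda_k\Sigma_k+\Sigma_k\Lambda_k^\top=D.\tag{2}$$

**Graph definitions:** The graph $G$ has an edge $j\to i$ when $i\ne j$ and $\Lambda_{ij}\neq0$. It has $|G|$ edges. Adjacency and connectedness ignore directions. A *root component* is a strongly connected component with no incoming edge. The set $\operatorname{Desc}(r)$ contains $r$ and all nodes reachable from it. We write $\mathbb R^G$ for the space of matrices supported on the diagonal and the edges of $G$.

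**Identifiability:** The learner sees only the stationary law of $X$ in each environment. A *competitor* is any model, written with primes, that produces the same laws. Its dimension, graph, noise, targets, rates and set points may all differ from the true ones.

A competitor *has the same dynamics* if $n'=n$ and, for some invertible $N$, vector $v$ and $c>0$,
$$f'(z)=f(Nz+v)\ \text{ a.e.},\qquad N\Lambda_k'N^{-1}=c\Lambda_k\ \text{ for all }k,\qquad ND'N^\top=cD.\tag{3}$$
It is *equivalent* if, in addition, $N$ is a permutation matrix times a diagonal matrix. Equivalent models have the same variables and weighted graph, up to order, units, origins and the time scale. None of these ambiguities can be removed.

## 3. Identifiability Results

We first identify the dynamics and then the individual variables. Two assumptions are used throughout, and they concern only the true model. Proofs are in the appendix.

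**Assumption 3.1 (Design).** Each target receives interventions with at least four distinct rates. Every intervention moves the mean of its target: $\theta_k\neq(\mu_0)_r$.

**Assumption 3.2 (Controllability).** For each $r\in\mathcal I$, the space $R_r=\operatorname{span}\{\Lambda^je_r:j\ge0\}$ equals $\operatorname{span}\{e_i:i\in\operatorname{Desc}(r)\}$ and has dimension at least four.

The equality in Assumption 3.2 holds for almost every $\Lambda\in\mathbb R^G$ (cf. Lin, 1974). It is a rank condition, so one witness suffices. Keep only a spanning out-tree of $\operatorname{Desc}(r)$ and choose distinct diagonal entries. Every left eigenvector of that block is then nonzero at $r$, so the Popov–Belevitch–Hautus test applies.

### 3.1 Single Root

**Theorem 3.3.** *Consider a linearly mixed model with a single target $r$ that reaches every node. Under Assumptions 3.1 and 3.2, every linearly mixed competitor has the same dynamics. Its interventions share one target, which is an affine function of $Z_r$.*

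The proof starts from two facts used by Salehkaleybar (2026). The mean moves along $\Delta=\Lambda^{-1}e_r$, and the Lyapunov equations of two environments differ only in row and column $r$.

Under unknown mixing, the direction $e_r$ is hidden, so these facts are nonlinear constraints on the drift. They are linear in the *inverse* drift:
$$\eta^\top(\Sigma_k-\Sigma_j)\Lambda^{-\top}\eta=0\qquad\text{for all }\eta\perp\Delta.\tag{4}$$
This equation holds in any linear coordinates, and the direction of $\Delta$ is observed. Controllability lets us represent vectors by polynomials. A positivity argument then shows that (4) determines $\Lambda^{-\top}$ on $\Delta^\perp$ up to a scalar.

**Remark 3.4.** In a linear structural equation model, two hard interventions on one node give covariances whose difference has rank at most one. Here, for distinct rates, the difference is definite on all of $R_r$ (Lemma A.1). This is why the static lower bounds do not carry over.

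### 3.2 General Case

**Theorem 3.5.** *Consider a linearly mixed model with connected graph, where $\mathcal I$ consists of one node from each root component. Under Assumptions 3.1 and 3.2, every linearly mixed competitor has the same dynamics. In each interventional environment, its target is an affine function of the true target.*

If a target $r$ has no parents, the same proof lets the observational environment supply one of the four rates, namely $\Lambda_{rr}$. Thus three interventions per source suffice on acyclic graphs.

**Remark 3.6.** Connectedness is necessary, since disconnected parts have separate time scales. For Gaussian models, no target can be dropped either.

To see this, let $a$ lie in a root component whose target was dropped. Then $\operatorname{Desc}(a)$ contains no target. Hence $(\mu_k)_a$ and $y=\Sigma_ke_a$ do not depend on $k$, and $y$ vanishes at all targets. The parameters
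$$\Lambda_k+ye_a^\top,\qquad b_k+(\mu_0)_a\,y,\qquad D+2yy^\top$$
satisfy (2), and the new drifts are stable by Lyapunov's theorem. Diagonalizing the noise on the untargeted coordinates gives a competitor with different dynamics.

### 3.3 Recovering the Untargeted Variables

Scale the variables so that $D=I$. Theorem 3.5 then leaves a rotation of the untargeted coordinates. In a Gaussian model, every such rotation is a valid competitor. Either non-Gaussianity or sparsity removes it.

**Theorem 3.7.** *In Theorem 3.5, suppose that at most one untargeted component of $L$ is Brownian. Then every linearly mixed competitor is equivalent to the true model.*

A *biclique* is a set of nodes that splits into two nonempty parts, with each node of one part adjacent to each node of the other. Call $G$ *separated* if it has no two-cycles and the following holds: for every subset $U$ of a biclique with $|U|\ge2$, some node outside $U$ is adjacent to exactly one node of $U$.

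For example, orient any undirected graph of minimum degree at least two and girth at least five. Its bicliques are stars. Given $U$, take a non-central node of $U$ and any of its neighbors other than the center. That neighbor has the required property. Paths with at least four nodes are also separated.

**Theorem 3.8.** *Fix $D$ and a connected, separated graph $G$. For almost every $\Lambda\in\mathbb R^G$, under the hypotheses of Theorem 3.5, every linearly mixed competitor with at most $|G|$ edges is equivalent to the true model.*

The competitor need not be separated and may have two-cycles. Thus the true model is the unique sparsest explanation of the data.

### 3.4 Nonlinear Mixing

**Theorem 3.9.** *Consider a Gaussian model that satisfies the hypotheses of Theorem 3.5, except that $f$ is any injective Borel map. Fix $n$ distinct rates for each target, and use each rate with two distinct set points. For almost every $(\Lambda,D)$ compatible with $G$, every Gaussian competitor has the same dynamics. If also $G$ is separated and the competitor has at most $|G|$ edges, it is equivalent.*

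*With a single target, the first conclusion holds for all but finitely many values of $d_r$, for every choice of the other parameters satisfying the hypotheses.*

## 4. Learning Algorithm

The proof of Theorem 3.3 is constructive. Project $X$ onto the range of its covariance. In this section, $\mu_k,\Sigma_k$ denote the moments in these coordinates, and environments $1,\dots,4$ have distinct rates.

**Algorithm 1.**

1. Put $\delta=\mu_1-\mu_0$. Solve for a nonzero linear map $E:\delta^\perp\to\mathbb R^n$ with $\eta^\top(\Sigma_k-\Sigma_1)E\eta=0$ for all $\eta\perp\delta$ and $k=2,3,4$. Choose its sign so that $\eta^\top\Sigma_0E\eta>0$ for $\eta\ne0$.
2. Let $u$ span the orthogonal complement of the range of $E$. Choose any $\bar A$ with $\bar A^\top E\eta=\eta$ on $\delta^\perp$. Find $\xi_a$ with $\xi_a^\top\operatorname{adj}(sI+\bar A)u=s^a$ for $0\le a\le 3$.
3. Define linear functionals on cubics by $J_k(x^a)=\xi_a^\top(\Sigma_k-\Sigma_1)\xi_a$. Find a nonzero solution of $J_2((\alpha x+\beta)H)=J_3((\alpha'x+\beta')H)$ for $H=1,x,x^2$. Put $\kappa_2=\sqrt{\beta/\alpha}$.
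4. Take $\ell\propto\Sigma_2^{-1}\operatorname{adj}(\kappa_2I+\bar A)u$ with $\ell^\top u=1$. Put $A_2=\bar A+u\ell^\top(\kappa_2I-\bar A)$ and $Q=A_2\Sigma_2+\Sigma_2A_2^\top$.
5. Solve $A\Sigma_0+\Sigma_0A^\top=Q$ for $A=A_2+uw^\top$. Return the drift $A$ and the noise covariance $Q$.

By Appendix A.3, the homogeneous systems in lines 1 and 3 have one-dimensional solution spaces. The scale chosen in line 1 fixes the unit of time.

## 5. Related Work

**Representations from interventions.** The closest results in aim are those of Squires et al. (2023), Buchholz et al. (2023), Leyes Carreno et al. (2024) and Dadgostari and Nazemi (2026). They need $n$ or $n-1$ distinct targets. Lee et al. (2026) use logarithmically many environments by intervening on many variables at once. Our latent model is dynamical rather than static. With a single root and linear mixing, it needs one target and five environments. Wang et al. (2026) identify latent SDEs from two noise regimes, but they observe trajectories and require the variance ratios of all coordinates to differ.

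**Identifiability from steady state.** Dettling et al. (2023) and Recke and Hansen (2026) treat Gaussian and non-Gaussian linear dynamics whose coordinates are observed. Zweig et al. (2025) recover a low-rank drift from known shift interventions, whose number grows with the rank. The closest work in method is Salehkaleybar (2026). It assumes observed variables and known targets, uses one intervention in every strongly connected component, and relies on spectral conditions whose genericity is left open. Our mean-shift identity, our use of covariance differences and controllability, and our witness arguments follow that paper.

**Borrowed tools.** Polynomial coordinates for controllable systems and the spectral formula for covariances are classical. The relation between a stationary law and its driving noise is from Sato and Yamazato (1984). Mechanism sparsity as a route to identification is due to Lachapelle et al. (2022). Our tangent-space argument is modeled on identifiability proofs for tensors (Chiantini and Ottaviani, 2012). The use of log-density ratios follows Khemakhem et al. (2020) and Buchholz et al. (2023).

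## 6. Conclusions and Future Work

For steady states of linear dynamics, latent causal variables can be identified without intervening on most of them. Under our assumptions, one target per root component determines the dynamics. Non-Gaussianity or sparsity then determines the variables.

These results concern population distributions. We give no sample-complexity bounds, and Algorithm 1 may be poorly conditioned for large $n$. We do not know whether four rates are necessary. Roots with fewer than four descendants, interventions that change the noise, and Gaussian models on non-separated graphs remain open.

## Appendix A. Proofs

### A.1 Polynomial Coordinates

This subsection applies to any model and any target $r$. Write $e=e_r$, $R=\operatorname{span}\{\Lambda^je\}$, $m=\dim R$ and $\Delta=\Lambda^{-1}e\in R$. Let $\mathcal P_h$ be the real polynomials in $s$ of degree at most $h$. For $\xi\in\mathbb R^n$, define
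$$p_\xi(s)=\det(sI+\Lambda|_R)\;\xi^\top(sI+\Lambda)^{-1}e\ \in\ \mathcal P_{m-1}.$$
Expanding at $s=\infty$ shows that $\xi\mapsto p_\xi$ has kernel $R^\perp$. It is therefore onto $\mathcal P_{m-1}$. We use three properties.

- **(P1)** $p_\xi(0)=0$ if and only if $\xi\perp\Delta$.
- **(P2)** If $\xi\perp e$, then $p_{\Lambda^\top\xi}=-s\,p_\xi$.
- **(P3)** If $(A-\Lambda)R\subseteq\operatorname{span}(e)$, then $(A,e)$ has the same space $R$ and the same polynomials as $(\Lambda,e)$.

The first is immediate. The second follows from $\Lambda(sI+\Lambda)^{-1}=I-s(sI+\Lambda)^{-1}$. For the third, write $A=\Lambda+ew^\top$ on $R$. Passing from $\Lambda$ to $A$ multiplies the determinant by $1+w^\top(sI+\Lambda)^{-1}e$ and divides $(sI+\Lambda)^{-1}e$ by the same factor.

**Lemma A.1.** *There is a continuous, positive, even function $\nu(\omega)=O(|\omega|^{-2(m-1)})$ such that, for all interventions $j,k$ on $r$,*
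$$\xi^\top(\Sigma_k-\Sigma_j)\eta=\int_{\mathbb R}p_\xi(i\omega)\overline{p_\eta(i\omega)}\left(\frac1{\omega^2+\kappa_k^2}-\frac1{\omega^2+\kappa_j^2}\right)\nu(\omega)\,d\omega.\tag{5}$$
*Moreover,*
$$\Sigma_ke=d_r(\kappa_kI+\Lambda_k)^{-1}e.\tag{6}$$

*Proof.* The solution of (2) is
$$\Sigma_k=\sum_ad_a\int_0^\infty \exp(-t\Lambda_k)\,e_ae_a^\top \exp(-t\Lambda_k^\top)\,dt.\tag{7}$$
The hyperplane $\{z_r=0\}$ is invariant under $\Lambda_k$ and $\Lambda_j$, and they agree on it. Hence the terms $a\ne r$ cancel in $\Sigma_k-\Sigma_j$.

By (P3), $\xi^\top(sI+\Lambda_k)^{-1}e=p_\xi(s)/\det(sI+\Lambda_k|_R)$. For $\xi=e$ the left side is $1/(s+\kappa_k)$, so the determinant equals $(s+\kappa_k)p_e(s)$. Thus $p_e$ has degree $m-1$ and, by stability, no imaginary zeros. Plancherel's theorem applied to the term $a=r$ gives (5), with $\nu=d_r/(2\pi|p_e(i\omega)|^2)$.

For (6), multiply the Lyapunov equation by $e$ and use $\Lambda_k^\top e=\kappa_ke$. ∎

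### A.2 A Rigidity Lemma

Let $h\ge2$, and let $w$ be a continuous, positive, even function with $w(\omega)=O(|\omega|^{-2h-10})$. For real polynomials whose degrees sum to at most $2h+8$, put
$$\langle p,q\rangle=\int p(i\omega)\overline{q(i\omega)}\,w(\omega)\,d\omega .$$
This form is real, symmetric and positive definite. Even and odd polynomials are orthogonal, and $\langle sp,q\rangle=-\langle p,sq\rangle$. In particular,
$$\langle g,s^2g\rangle=0\quad\Longrightarrow\quad g=0.\tag{8}$$

**Lemma A.2.** *Let $F:\mathcal P_h\to\mathcal P_{h+1}$ be linear, with $\langle Fq,s^{2j+1}q\rangle=0$ for all $q\in\mathcal P_h$ and $j=0,1,2$. Then $Fq=\gamma q$ for a constant $\gamma$.*

*Proof.* By polarization, the forms $\beta_j(q,q')=\langle Fq,s^{2j+1}q'\rangle$ are skew-symmetric. For $j\in\{0,1\}$, $q\in\mathcal P_{h-2}$ and $q'\in\mathcal P_h$, this gives
$$\beta_j(s^2q,q')=-\beta_j(q',s^2q)=-\beta_{j+1}(q',q)=\beta_{j+1}(q,q').\tag{9}$$
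Let $h_o\in\{h-1,h\}$ be the largest odd integer not exceeding $h$.

*$F$ preserves parity.* For $j\in\{0,1\}$ and $q,q'\in\mathcal P_{h-2}$, equation (9) gives $\beta_j(s^2q,q')=\beta_j(q,s^2q')$. Repeating this yields $\beta_j(s^a,s^{a'})=\beta_j(s^{a'},s^a)$ whenever $a,a'\le h$ have the same parity. By skew-symmetry, these values vanish.

Let $g$ be the part of $Fs^a$ whose parity is opposite to that of $a$.

- If $a$ is even, $g$ is odd and orthogonal to all odd powers up to $s^{h+2}$. Hence $g=0$.
- If $a$ is odd, $g$ is even, has degree at most $h_o+1$, and is orthogonal to $s^2,s^4,\dots,s^{h_o+3}$. Hence $g=0$ by (8).

*Odd inputs.* For odd $q\in\mathcal P_{h-2}$, the polynomial $g=F(s^2q)-s^2Fq$ is odd and has degree at most $h+3$. By (9), it is orthogonal to $s\mathcal P_h+s^3\mathcal P_h$, a space that contains it. So $g=0$. Consequently $Fq=\gamma q$ for all odd $q$, where $\gamma=F(s)/s$ is an even polynomial. Taking $q=s^{h_o}$ shows that $\deg\gamma\le2$.

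*Even inputs.* For even $q$, odd $q'$ and $j=0,1,2$,
$$\beta_j(q,q')=-\langle\gamma q',s^{2j+1}q\rangle=\langle\gamma q,s^{2j+1}q'\rangle .$$
Thus $g=Fq-\gamma q$ is orthogonal to $s^2,s^4,\dots,s^{h_o+5}$. It is even and has degree at most $h+2\le h_o+3$, so $g=0$ by (8).

Finally, $\gamma s^h=Fs^h\in\mathcal P_{h+1}$ forces the even polynomial $\gamma$ to be constant. ∎

### A.3 Proof of Theorems 3.3 and 3.5

Theorem 3.3 is the case of one root component, so we prove Theorem 3.5.

Both mixings parametrize the affine hull of the support of $X$. Hence $n'=n$ and $f'(z)=f(Nz+v)$ with $N$ invertible. Put $A_k=N\Lambda_k'N^{-1}$ and $Q=ND'N^\top$. Equality of covariances gives
$$A_k\Sigma_k+\Sigma_kA_k^\top=Q\qquad\text{for all }k.\tag{10}$$
If the competitor's target in environment $k$ is $t$, put $u_k=Ne_t$ and $\ell_k=N^{-\top}e_t$. The range of $A_k-A_0$ lies in $\operatorname{span}(u_k)$. Subtracting the mean equations shows that $A_0(\mu_k-\mu_0)\in\operatorname{span}(u_k)$ as well.

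Fix $r\in\mathcal I$ and use the notation of Appendix A.1. In Steps 1–5, all interventions considered are those whose true target is $r$.

**Step 1: the linear system.** By (2) and Assumption 3.1, each $\mu_k-\mu_0$ is a nonzero multiple of $\Delta$. So every $u_k$ is parallel to $A_0\Delta$, and the competitor uses one target in all these environments. Write $u,\ell$ for its vectors.

Let $E=A_0^{-\top}$. If $\eta\perp\Delta$, then $\xi=E\eta$ is orthogonal to $u$, so $A_k^\top\xi=\eta$. By (10), $2\eta^\top\Sigma_kE\eta=\xi^\top Q\xi$ does not depend on $k$.

Take four interventions with distinct rates, and put $\Pi=\prod_{k=1}^4(\omega^2+\kappa_k^2)$. The three functions
$$(\omega^2+\kappa_k^2)^{-1}-(\omega^2+\kappa_1^2)^{-1},\qquad k=2,3,4,$$
are linearly independent and lie in $\operatorname{span}\{1,\omega^2,\omega^4\}/\Pi$, so they span it. Use the form of Appendix A.2 with $w=\nu/\Pi$ and $h=m-2$. By (5) and (P1),
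$$\langle p_{E\eta},s^{2j}p_\eta\rangle=0\qquad\text{for }j=0,1,2,\text{ whenever }p_\eta(0)=0.\tag{11}$$

**Step 2: the drift outside row $r$.** Let $\eta_0\in R^\perp$. Apply (11) to $\eta$ and to $\eta+\eta_0$, and subtract. Then $p_{E\eta_0}$ is orthogonal to $s,\dots,s^{m+3}$, so it vanishes by (8). Thus $E$ preserves $R^\perp$, and so does its inverse $A_0^\top$.

We may therefore define an injective linear map $F:\mathcal P_{m-2}\to\mathcal P_{m-1}$ by $Fq=p_{E\eta}$, where $p_\eta=sq$. Lemma A.2 gives $Fq=\gamma q$ with $\gamma\neq0$.

For $\xi\perp e$, take $\eta=\Lambda^\top\xi$. By (P2), $E\Lambda^\top\xi+\gamma\xi\in R^\perp$. Applying $A_0^\top$ and writing $c_r=-1/\gamma$, we obtain
$$(A_0-c_r\Lambda)R\subseteq\operatorname{span}(e).\tag{12}$$
In particular $u$, which is parallel to $A_0\Delta$, is parallel to $e$.

Since $m\ge2$, there is a nonzero $\xi\perp e$ with $\Sigma_0\xi\in R$. For this vector, (10) and (12) give $\xi^\top Q\xi=c_r\,\xi^\top D\xi$. Hence $c_r>0$.

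For Steps 3–5, rescale the competitor's time and its target variable so that $c_r=1$ and $u=e$.

**Step 3: the rates.** By (12) and (P3), the competitor has the same polynomials $p_\xi$. Lemma A.1 gives a second version of (5), with rates $\kappa_k'$ and a weight $\nu'$.

Label any three interventions with distinct true rates as $1,2,3$. Their covariances differ by (5), so their competing rates also differ. Write $x=\omega^2$, and compare the two versions of (5) with $p_\xi=p_\eta=s^a$ for $a\le m-1$. For every polynomial $P(x)$ of degree at most $m-1$ and $k=2,3$, we get
$$\int\frac{P\,\nu\,d\omega}{(x+\kappa_1^2)(x+\kappa_k^2)}=\alpha_k\int\frac{P\,\nu'\,d\omega}{(x+\kappa_1'^2)(x+\kappa_k'^2)},\qquad \alpha_k=\frac{\kappa_1'^2-\kappa_k'^2}{\kappa_1^2-\kappa_k^2}\neq0 .$$
Take $P=(x+\kappa_k'^2)H$ with $\deg H\le m-2$. The integral on the right is then the same for both values of $k$. Eliminating it gives
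$$\int\frac{H\,V\,\nu\,d\omega}{\prod_{k=1}^3(x+\kappa_k^2)}=0,\qquad V=\alpha_3(x+\kappa_2'^2)(x+\kappa_3^2)-\alpha_2(x+\kappa_3'^2)(x+\kappa_2^2).$$
Since $\deg V\le2\le m-2$, we may take $H=V$, and so $V=0$. Evaluating at $x=-\kappa_2^2$ gives $\kappa_2'=\kappa_2$. Any intervention on $r$ can be labeled $2$, so all the rates agree.

**Step 4: the target variable.** Let $d'$ be the noise variance of the competitor's target. Applying (6) in both models gives
$$\Sigma_k\ell=d'(\kappa_kI+A_k)^{-1}e,\qquad \Sigma_ke=d_r(\kappa_kI+\Lambda_k)^{-1}e .$$
The right sides are parallel by (P3). Since $\ell^\top u=1$, we get $\ell=e$. The variance of this variable is both $d'/(2\kappa_k)$ and $d_r/(2\kappa_k)$. Hence $Qe=d'e=De$.

**Step 5: row $r$.** Let $B=A_0-\Lambda$. Subtract the observational Lyapunov equations and multiply by $e$:
$$B\Sigma_0e+\Sigma_0B^\top e=0.\tag{13}$$
In formula (7) for $\Sigma_0e$, only ancestors $a$ of $r$ contribute. Since $r$ lies in a root component, these belong to $\operatorname{Desc}(r)$. Assumption 3.2 then gives $\Sigma_0e\in R$.

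By (12), $B\Sigma_0e=\tau e$ for a scalar $\tau$. Multiplying (13) by $e^\top$ gives $2\tau=0$, so (13) gives $e^\top B=0$. Together with (12), this shows that $B$ vanishes on $R$.

**Step 6: a common time scale.** Undo the rescaling. For each $r\in\mathcal I$ we have $A_0=c_r\Lambda$ on $R_r$. For the interventions on $r$, we have $\kappa_k'=c_r\kappa_k$, and both $u_k$ and $\ell_k$ are parallel to $e_r$.

If two sets $\operatorname{Desc}(r)$ intersect, their constants agree because $\Lambda$ is invertible. Every edge lies inside one of these sets, and $G$ is connected. So all the constants equal one number $c$.

The spaces $R_r$ span $\mathbb R^n$, so $A_0=c\Lambda$, and (10) gives $Q=cD$. Finally, $A_k=A_0+u_k\ell_k^\top(\kappa_k'I-A_0)=c\Lambda_k$. ∎

### A.4 Proof of Theorem 3.7

Let $\Psi$ be the characteristic exponent of $L_1$, so that $|\Psi(\xi)|=O(|\xi|^2)$. The centered observational steady state is distributed as $\int_0^\infty\exp(-t\Lambda)\,dL_t$. The continuous logarithm of its characteristic function is
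$$\Phi(\xi)=\int_0^\infty\Psi\big(\exp(-t\Lambda^\top)\xi\big)\,dt .$$
Hence
$$\Psi(\xi)=-\frac{d}{dt}\Big|_{t=0}\Phi\big(\exp(-t\Lambda^\top)\xi\big).$$
In the true coordinates, the competitor has the same $\Phi$ and drift $c\Lambda$. Therefore $NL_1'$ has exponent $c\Psi$, and $L_1'$ is distributed as $N^{-1}L_c$.

By Step 6 above, $N^{-1}$ is block diagonal after reordering, and it is diagonal on the targets. To the remaining block we apply the standard consequence of the Darmois–Skitovich theorem (Comon, 1994). It states that if a vector has independent nondegenerate components, at most one of them Gaussian, then any invertible matrix that maps it to a vector with independent components is a scaled permutation. ∎

### A.5 Proof of Theorem 3.8

Write $[K,\Lambda]=K\Lambda-\Lambda K$. For $\Lambda\in\mathbb C^G$, define
$$T(\Lambda)=\mathbb C^G+\{[K,\Lambda]:K\in\mathbb C^{n\times n},\ K^\top=-K\}.$$

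**Lemma A.3.** *Let $G$ be connected and separated. Outside a proper algebraic subset of $\mathbb C^G$:*

1. *$\dim T(\Lambda)=n+|G|+\binom n2$.*
2. *If $q,p\in\mathbb C^n$ are linearly independent, and $T(\Lambda)$ contains $qq^\top$ and one of $qp^\top$, $pq^\top$, then $q$ has exactly one nonzero entry.*

*Proof.* Let $\Lambda_\varepsilon=\operatorname{diag}(\lambda)+\varepsilon W$, where the $\lambda_a$ are distinct and $W$ is nonzero exactly on the edges. There are no two-cycles, so $S=W-W^\top$ is nonzero exactly at adjacent pairs. For the same reason, each unordered pair has a position $(a,b)$ at which $\mathbb C^G$ vanishes. Select one such position per pair.

Suppose $Y-[K,\Lambda_\varepsilon]\in\mathbb C^G$. At $\varepsilon=0$, the selected entries of the commutator are $K_{ab}(\lambda_b-\lambda_a)$. So for small $\varepsilon$ the selected entries of $Y$ determine $K$, and
$$K_{ab}=\frac{Y_{ab}}{\lambda_b-\lambda_a}+O\big(\varepsilon\|\operatorname{offdiag}Y\|\big)\tag{14}$$
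at these positions. Taking $Y=0$ shows that the dimension in (1) is attained, and hence that it is generic.

For a nonadjacent pair, both positions vanish on $\mathbb C^G$. Since $[K,\Lambda]^\top=[K,\Lambda^\top]$, we get
$$Y_{ab}-Y_{ba}=\varepsilon\,[K,S]_{ab}\qquad\text{for nonadjacent }a\ne b.\tag{15}$$

The set where (2) fails is constructible by Chevalley's theorem. Suppose it lies in no proper algebraic subset. Then it contains a nonempty Zariski-open set, so we can choose $\lambda,W$ such that (2) fails at $\Lambda_\varepsilon$ for all small $\varepsilon\ne0$.

Take violating pairs $q_\varepsilon,p_\varepsilon$. We may subtract multiples of $q_\varepsilon$ from $p_\varepsilon$, so we can assume they are orthonormal for the Hermitian product. Along a sequence $\varepsilon\to0$, they converge to independent vectors $q,p$. Along a further subsequence, $\operatorname{offdiag}(q_\varepsilon q_\varepsilon^\top)$, scaled to norm one, converges to some $\Xi\neq0$.

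Define the skew matrix $K$ by $K_{ab}=\Xi_{ab}/(\lambda_b-\lambda_a)$ for $a\ne b$. Passing to the limit in (14) and (15) gives
$$q_ap_b=q_bp_a\quad\text{and}\quad[K,S]_{ab}=0\qquad\text{for nonadjacent }a\ne b.\tag{16}$$
Let $U$ index the nonzero rows of $K$, so that $|U|\ge2$. We claim that $U$ lies in a biclique.

*Case 1: $q$ has at least two nonzero entries.* Then $U$ is the support of $q$. The nonzero vectors $(q_a,p_a)\in\mathbb C^2$ are not all parallel. Split their indices into one parallel class and the rest. By (16), these two parts form a biclique containing $U$.

*Case 2: $q$ is a multiple of $e_a$.* Then $\Xi$ is supported on row and column $a$, so $K=e_ay^\top-ye_a^\top$ with $y_a=0$. Suppose $y_b\ne0$ and $b$ is not adjacent to $a$. For every neighbor $b'$ of $a$, we have $[K,S]_{bb'}=-y_bS_{ab'}\ne0$, so $b$ is adjacent to $b'$. Thus $U$ lies in a biclique with the neighbors of $a$ on one side, and $a$ and these nodes $b$ on the other.

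Since $G$ is separated, some $b\notin U$ is adjacent to exactly one node $j\in U$. Choose $a$ with $K_{aj}\ne0$. Then $a\in U\setminus\{j\}$ is not adjacent to $b$. But $[K,S]_{ab}=K_{aj}S_{jb}\ne0$, which contradicts (16). ∎

*Proof of Theorem 3.8.* Rescale the variables and the competitor's time so that $D=D'=I$ and $c=1$. This preserves graphs and null sets. By (3), $O=N^{-1}$ is orthogonal and $O\Lambda O^\top\in\mathbb R^{G'}$, where $G'$ is the competitor's graph.

The graph $G'$ has no isolated node. An isolated untargeted node would give a row of $O$ orthogonal to every $R_r$. An isolated target would give $\dim R_r=1$.

Fix one of the finitely many graphs $G'$ with $|G'|\le|G|$ and no isolated node. Consider the set of $\Lambda\in\mathbb R^G$ such that $O\Lambda O^\top\in\mathbb R^{G'}$ for some orthogonal $O$ that is not a signed permutation. This set is semialgebraic.

Suppose it has positive measure, so that it has interior. By definable choice and $C^1$ cell decomposition (van den Dries, 1998), such an $O$ can be chosen as a $C^1$ function of $\Lambda$ on some open set. Fix a point of that set at which Lemma A.3 holds.

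Differentiating in a direction $H\in\mathbb R^G$ gives $O(H+[O^\top\dot O,\Lambda])O^\top\in\mathbb R^{G'}$, and $O^\top\dot O$ is skew. Therefore
$$T(\Lambda)\subseteq O^\top\mathbb C^{G'}O+\{[K,\Lambda]:K^\top=-K\}.$$
The right side has dimension at most $n+|G'|+\binom n2$. By Lemma A.3(1), equality holds, so $O^\top\mathbb C^{G'}O\subseteq T(\Lambda)$.

Let $o_a=O^\top e_a$, and let $b$ be a neighbor of $a$ in $G'$. Then $T(\Lambda)$ contains $o_ao_a^\top$ and one of $o_ao_b^\top$, $o_bo_a^\top$. By Lemma A.3(2), every $o_a$ has exactly one nonzero entry. So $O$ is a signed permutation, a contradiction. ∎

### A.6 Proof of Theorem 3.9

For an intervention $k$ on $r$, put $v_k=\Sigma_k^{-1}\Lambda^{-1}e_r$.

**The vectors $v_k$ span $\mathbb R^n$.** First suppose there is one target, labeled $1$, and write $d=d_1$. Let the last $n-1$ rows of $\Lambda$ be $(-g,\ \Lambda_*)$. The block $\Lambda_*$ is positive stable because $\Lambda_k$ is. Put $y_k=(\kappa_kI+\Lambda_*)^{-1}g$ and $y_0=\Lambda_*^{-1}g$.

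Then $\Delta$ is parallel to $(1,y_0)$, so up to a common factor $v_k=\Sigma_k^{-1}(1,y_0)$. By (6), the first column of $\Sigma_k$ is $\frac d{2\kappa_k}(1,y_k)$. By (7), its lower right block is $\Sigma_*+O(d)$, where $\Sigma_*\succ0$ depends on neither $k$ nor $d$. Solving for $v_k=(v_{k,1},v_{k,*})$ and letting $d\to0$ gives
$$\left(\tfrac d2\,v_{k,1},\ \Sigma_*v_{k,*}\right)\longrightarrow(\kappa_k,\ y_0-y_k)=\kappa_k\,(1,\ \Lambda_*^{-1}y_k).$$
By (6) and (P3), the vector $(1,y_k)$ represents a nonzero multiple of the functional $\xi\mapsto p_\xi(\kappa_k)$. Evaluations at $n$ distinct points are independent on $\mathcal P_{n-1}$. So the determinant of the $v_k$, one per rate, is nonzero for small $d$. It is rational in $d$, so it has finitely many zeros.

With several targets, the $v_k$ are rational in $(\Lambda,D)$, and one witness suffices. Keep only disjoint out-trees that are rooted at the targets and cover all nodes. Choose distinct positive diagonal entries. The model splits into independent controllable blocks, and the previous argument applies to each block.

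**Reduction to linear mixing.** Let $P_k,P_k'$ be the latent Gaussian laws. Injective Borel maps are Borel isomorphisms onto their images. So $\varphi=f^{-1}\circ f'$ is defined almost everywhere, is injective, and maps $P_k'$ to $P_k$. Hence
$$\log\frac{dP_k}{dP_j}\circ\varphi=\log\frac{dP_k'}{dP_j'}\qquad\text{a.e.}$$

Let $j,k$ have the same target and rate but different set points. Their covariances agree, and their means differ by a nonzero multiple of $\Lambda^{-1}e_r$. Thus $\log(dP_k/dP_j)$ is affine, and its gradient is a nonzero multiple of $v_k$. It follows that $v_k^\top\varphi$ agrees almost everywhere with a polynomial of degree at most two.

Under $P_0'$, this polynomial has a Gaussian law. A nonzero quadratic part would make its moment generating function infinite somewhere, so the polynomial is affine.

Since the $v_k$ span $\mathbb R^n$, we have $\varphi(z)=Nz+v$ almost everywhere. The matrix $N$ is surjective because $\Sigma_0\succ0$. It is injective because $\varphi$ is injective on a set of full measure. This affine relation is the only property of the mixings used in Appendices A.3 and A.5, so their conclusions apply. ∎
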